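# A Sharp Threshold on the Number of Colors for Doubly Constrained Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly constrained fair clustering requires every cluster to contain each client color in a prescribed range of proportions, and the opened facilities to meet a quota for each facility color. For the $k$-median objective, called DF-$k$-MED, the known approximation algorithms violate the proportions. Those that respect proportions in related settings are exponential in the number $m$ of client colors. We determine how many colors can be handled without violation in Fixed-Parameter Tractable (FPT) time with parameter $k$ alone. For an instance with $n$ points, the threshold is $\log n$. If $m=o(\log n)$, we give a deterministic $(1+2/e+\epsilon)$-approximation with no violation, which matches the optimal ratio for unconstrained $k$-median. If $m$ may be as large as $c\log n$ for some constant $c>0$, then under the Exponential Time Hypothesis no such algorithm achieves ratio $n^{1-\delta}$, for any $\delta>0$. This holds on the real line, with the facilities given, and with any additive violation below $1/2$ allowed. We also show that $k^{\Theta(m)}$ is the optimal dependence on $m$ for obtaining a nontrivial approximation.

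## 1 Introduction

In the metric $k$-median problem, we open $k$ facilities so as to minimize the total distance from the clients to the facilities serving them. [Charikar *et al.*, 2002] gave the first constant-factor approximation. [Cohen-Addad *et al.*, 2019] obtained ratio $1+2/e+\epsilon$ in time $f(k,\epsilon)n^{O(1)}$, which we call FPT$(k)$-time, and proved this ratio optimal under Gap-ETH. A recent preprint reports the same ratio in polynomial time [OpenAI, 2026].

When the points carry demographic colors, two fairness requirements are common. Group fairness bounds the proportion of each client color in each cluster. Data summarization fairness prescribes the number of opened facilities of each color. [Dickerson *et al.*, 2023] combined them for the $k$-center objective. We study the combination under the $k$-median objective, DF-$k$-MED, with $m$ client colors and $t$ facility colors.

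Group fairness goes back to [Chierichetti *et al.*, 2017]. [Bercea *et al.*, 2019] and [Bera *et al.*, 2019] obtained constant ratios in polynomial time by allowing the color counts to miss their bounds by an additive constant. Avoiding this violation is NP-hard at optimal cost even for given facilities [Esmaeili *et al.*, 2021]. Without violation, [Dai *et al.*, 2022] gave an $O(\log k)$-approximation in time $n^{O(m)}$, and [Bandyapadhyay *et al.*, 2024a] gave a $(3+\epsilon)$-approximation in time $(km)^{O(km)}n^{O(1)}$. For the related pairwise fairness constraint, the number of colors is no obstacle. There, [Bandyapadhyay *et al.*, 2024b] and [Vakilian, 2026] gave polynomial-time approximations without violation, and the $n^{1-\delta}$-hardness in the former paper needs overlapping groups. The algorithm of [Vakilian, 2026] summarizes all color counts by one or two integers. That paper leaves open whether proportion bounds admit a similarly small summary.

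Data summarization fairness was introduced by [Kleindessner *et al.*, 2019]. For the $k$-median objective it is a special case of matroid median, which has a polynomial-time constant-factor approximation [Krishnaswamy *et al.*, 2018]. Ratio $1+2/e+\epsilon$ was obtained in FPT$(k,t)$-time by [Thejaswi *et al.*, 2022], and in FPT$(k)$-time for every matroid by [Inamdar, 2026].

For DF-$k$-MED, [Wu *et al.*, 2025] asked for an effective approximation in FPT$(k)$-time, with the number of colors removed from the parameter. They achieved ratio $4+\epsilon$ with violation one. [Funk *et al.*, 2026] achieved ratio $10.081$ with violation two in polynomial time. A violation of one can remove a small group from a cluster entirely, and for the problem without violation the question remained open. We answer it in a quantitative form: for how many colors can DF-$k$-MED be approximated in FPT$(k)$-time without violation, and with what ratio?

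### 1.1 Our Contributions

We show that approximability jumps from the best possible constant to an almost linear factor at $\log n$ colors.

- We give a $(1+2/e+\epsilon)$-approximation without violation whose running time is single-exponential in $m$. The main ingredient is a structural lemma. It shows that the color counts of some good fair solution stay close to one computable curve.
- We prove that this dependence on $m$ cannot be made subexponential, even for ratio $n^{1-\delta}$. The reduction stores a Boolean assignment in the digits of the $k$ cluster sizes, and uses the colors to test it.

Table 1 compares the results. Our lower bounds assume the Exponential Time Hypothesis (ETH).

| Fairness Constraints | Approximation | Violation | Time | Reference |
|---|---|---|---|---|
| Group Fair | $O(\log k)$ | $0$ | $n^{O(m)}$ | [Dai *et al.*, 2022] |
| Group Fair | $3+\epsilon$ | $0$ | $(km)^{O(km)}n^{O(1)}$ | [Bandyapadhyay *et al.*, 2024a] |
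| Doubly Fair | $10.081$ | $2$ | $n^{O(1)}$ | [Funk *et al.*, 2026] |
| Doubly Fair | $4+\epsilon$ | $1$ | FPT$(k)$ | [Wu *et al.*, 2025] |
| Doubly Fair, $m=o(\log n)$ | $1+2/e+\epsilon$ | $0$ | FPT$(k)$ | Theorem 1 |
| Doubly Fair, $m\le c\log n$ | $n^{1-\delta}$ impossible | $<1/2$ | FPT$(k)$ | Theorem 1 |

Table 1: Approximation results for fair $k$-median with disjoint groups.

**Theorem 1.** *Consider* DF-$k$-MED *on instances with $m\le\mu(n)$.*

1. *If $\mu(n)=o(\log n)$, then for every $\epsilon>0$ there is a deterministic $(1+2/e+\epsilon)$-approximation with no violation in FPT$(k)$-time.*
2. *If $\mu(n)=\Omega(\log n)$ and ETH holds, then for all $\delta>0$ and $\lambda<1/2$ there is no $n^{1-\delta}$-approximation with violation $\lambda$ in FPT$(k)$-time.*

The ratio in the first part is optimal under Gap-ETH already for $m=t=1$ [Cohen-Addad *et al.*, 2019]. The second part shows that the violation in [Wu *et al.*, 2025] cannot be removed, and that the parameter $m$ in [Bandyapadhyay *et al.*, 2024a] cannot be dropped. Theorem 1 follows from two quantitative results.

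**Theorem 2.** DF-$k$-MED *has the following deterministic algorithms with no violation:*

1. *a $(1+2/e+\epsilon)$-approximation in time $g(k,\epsilon)^m n^{O(1)}$, for a computable function $g$;*
2. *an $O(k^2)$-approximation in time $k^{O(m)}n^{O(1)}$.*

**Theorem 3.** *Assume ETH, and fix $\lambda\in[0,1/2)$ and $\delta\in(0,1)$. There is a constant $\xi>0$ such that, for every function $f$, no $n^{1-\delta}$-approximation with violation $\lambda$ for* DF-$k$-MED *runs in time*

1. *$f(k)\,k^{\xi m}\,n^{O(1)}$, even when $m\le c\log n$ for any fixed $c>0$; or*
2. *$f(k)\,n^{\xi k+O(1)}$.*

*Both statements hold for instances on the real line with exactly $k$ facilities.*

The first bound matches Theorem 2(2). The second matches the exact $n^{O(k)}$-time algorithm that enumerates the facilities and the cluster sizes and then solves a minimum-cost flow problem.

## 2 Preliminaries

Let $[p]=\{1,\dots,p\}$. Logarithms are to base two. For a vector $x$, let $|x|$ be the sum of its coordinates. For a real number $\theta$, let $\|\theta\|$ be its distance to the nearest integer.

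**Definition 4** (the DF-$k$-MED problem)**.** *An instance has facilities $\mathcal F$ and clients $\mathcal C$ in a metric space $(\mathcal X,d)$. They are partitioned into colors $\mathcal F_1,\dots,\mathcal F_t$ and $\mathcal C_1,\dots,\mathcal C_m$. The instance also has quotas $k_1,\dots,k_t$ with sum $k$, and rational bounds $0\le\beta_h\le\alpha_h\le1$ for $h\in[m]$.*

*A solution is a set $\mathcal H\subseteq\mathcal F$ with $|\mathcal H\cap\mathcal F_h|=k_h$ for all $h\in[t]$, together with an assignment $\phi:\mathcal C\to\mathcal H$. Its cost is $\mathrm{cost}(\phi)=\sum_c d(c,\phi(c))$. It has violation $\lambda$ if, for all $f\in\mathcal H$ and $h\in[m]$,*
$$\beta_h|\phi^{-1}(f)|-\lambda\le|\phi^{-1}(f)\cap\mathcal C_h|\le\alpha_h|\phi^{-1}(f)|+\lambda .$$
*It is fair if it has violation $0$. The goal is a fair solution of minimum cost.*

Let $n=|\mathcal F|+|\mathcal C|$, and assume that all numbers have $n^{O(1)}$ bits. Facilities are distinct points, while clients may share a location. Empty clusters satisfy the constraints. We consider only instances that have a fair solution. Ratios are always measured against the minimum cost $opt$ of a fair solution. We fix an optimal solution $(\mathcal H^*,\phi^*)$ with facilities $f_1^*,\dots,f_k^*$ and clusters $\mathcal O_1^*,\dots,\mathcal O_k^*$.

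We use two published tools.

**Theorem 5** ([Buchbinder and Feldman, 2024])**.** *A nonnegative monotone submodular function can be maximized over a matroid on $n$ elements within a factor $1-1/e-\epsilon$, deterministically, in time $f(\epsilon)n^{O(1)}$ given value and independence oracles.*

**Theorem 6** ([Lindström, 1965; Grebinski and Kucherov, 2000])**.** *Fix a positive integer $a$. For every $z\ge2$ there is a $0/1$ matrix with $z$ columns and $O(z/\log z)$ rows that is injective on $\{0,\dots,a\}^z$.*

We also use two elementary facts.

**(F1)** One can list $n^{O(1)}$ numbers such that, for every assignment $\phi$, one of them lies in $[\mathrm{cost}(\phi),2\,\mathrm{cost}(\phi)]$. Indeed, the cost is between the largest distance used and $n$ times that distance. So the numbers $2^jd(c,f)$ with $0\le j\le\lceil\log n\rceil$ suffice.

**(F2)** An $\ell_1$-ball of radius $Rp$ in $\mathbb R^p$ contains at most $(e(2R+1))^p$ integer points. Indeed, the unit cubes around these points fit in a ball of radius $(R+1/2)p$, whose volume is $((2R+1)p)^p/p!$. The points can be listed in $(R+2)^{O(p)}$ steps.

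## 3 An Overview of Our Methods

Our algorithm first selects the facilities and then assigns the clients.

For the selection, we route every client through the nearest of a few anchors, as [Adamczyk *et al.*, 2019] do for capacitated clustering. We then maximize the distance saved by direct connections, following the submodular approach of [Cohen-Addad *et al.*, 2019]. Clients with the same anchor and color can be exchanged without changing the routed cost or the fairness. So we only need capacities that do not exceed the corresponding counts in the optimal solution. We show that $k/\epsilon+1$ candidate values per capacity suffice, independently of $n$.

For the assignment, we order the facilities and describe a solution by the color counts of each prefix. A dynamic program over all count vectors, like that of [Dai *et al.*, 2022], has $n^{\Theta(m)}$ states. We observe that a fractional fair solution traces a curve that yields fair pieces wherever it is cut. We cut it at the unknown optimal cluster sizes and apply the proximity argument of [Cook *et al.*, 1986] to a suitable network. This shows that a good integral solution stays within distance $2k^2m$ of the curve, which leaves only $k^{O(m)}n$ states.

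For the lower bound, note that a cluster of size $s$ needs $\lceil\beta s\rceil$ clients of a color with lower bound $\beta$. The loss from rounding depends on the digits of $s$, so the total supply of one color can test digits of all $k$ sizes at once. Encodings by fractional parts are known from the hardness of Diophantine approximation [Lagarias, 1985; Eisenbrand and Rothvoß, 2009]. Here the sizes count actual clients, so we spread the variables over $k$ small numbers. Theorem 6 then lets each color do the work of $\Omega(\log k)$ constraints. This use of detecting matrices follows [Bonamy *et al.*, 2019] and [Knop *et al.*, 2020].

## 4 Parameterized Algorithm without Fairness Violation

Assume $k\ge2$ and $0<\epsilon\le1/2$. The case $k=1$ is solved by trying every facility. Algorithm 1 lists the steps, and the next two subsections define its terms.

**Algorithm 1:** An algorithm without violation for DF-$k$-MED

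**Input**: An instance of DF-$k$-MED and a parameter $\epsilon$
**Output**: A fair solution $(\mathcal H,\phi)$

1. Compute the anchors and the cells.
2. **for** each guess of the radii, labels and capacities **do**
   - Choose $\mathcal H$ by approximately maximizing $\Delta$ (Subsection 4.1).
   - **for** each grid profile $Z$ of $\mathcal H$ **do**
     - Round $Z$ to an integral fair profile $X$ (Subsection 4.2).
     - Compute a cheapest assignment $\phi$ with profile $X$.
3. **return** the cheapest pair $(\mathcal H,\phi)$ found.

### 4.1 Selecting the Facilities

For $\mathcal A\subseteq\mathcal F$, let $\Phi(\mathcal A)=\sum_c d(c,\mathcal A)$. We start with a standard greedy bound (see, e.g., [Young, 2000]).

**Lemma 7.** *A set $\mathcal A\subseteq\mathcal F$ with $|\mathcal A|=O(k\log(1/\epsilon))$ and $\Phi(\mathcal A)\le(1+\epsilon)opt$ can be computed in polynomial time.*

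*Proof.* Start with a constant-factor solution to unconstrained $k$-median, so that $\Phi(\mathcal A)=O(opt)$. Repeatedly add the facility that decreases $\Phi$ the most. The decreases offered by $f_1^*,\dots,f_k^*$ sum to at least $\Phi(\mathcal A)-opt$. Hence each step multiplies a positive excess over $opt$ by at most $1-1/k$, and $O(k\log(1/\epsilon))$ steps suffice. □

We call the members of $\mathcal A$ *anchors*. Let $a(c)$ be a nearest anchor to $c$, and let $\rho(c)=d(c,a(c))$. A *cell* is a maximal set of clients with the same anchor and the same color. There are at most $m|\mathcal A|$ cells. We write $a(P)$ for the anchor of a cell $P$, and $n_{iP}=|\mathcal O_i^*\cap P|$. The *saving* of $c$ at $f$ is
$$\psi(c,f)=\rho(c)+d(a(c),f)-d(c,f).$$
By the triangle inequality, $0\le\psi(c,f)\le2\rho(c)$.

The quotas are given, so we may index $\mathcal H^*$ such that the color of each $f_i^*$ is known. By (F1), we guess $\Theta\in[opt,2\,opt]$. We make three further guesses.

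**Radii.** Let $\Lambda$ consist of $\infty$ and the numbers $(1+\epsilon)^j\epsilon\Theta/n$ for $0\le j\le\lceil\log_{1+\epsilon}(3n/\epsilon)\rceil$. For $i\in[k]$ and $a\in\mathcal A$, guess the smallest $r_{ia}\in\Lambda$ with $r_{ia}\ge d(a,f_i^*)$. If $n_{iP}>0$, then $d(a(P),f_i^*)\le\Phi(\mathcal A)+opt\le3\Theta$. In that case,
$$r_{i,a(P)}\le(1+\epsilon)\,d(a(P),f_i^*)+\epsilon\Theta/n.\tag{1}$$

**Labels.** Guess a map $\chi:\mathcal F\to[k]$ with $\chi(f_i^*)=i$ for all $i$. A perfect hash family [Alon *et al.*, 1995], composed with all permutations of $[k]$, gives $k^{O(k)}n^{O(1)}$ maps that include such a map.

**Capacities.** For a cell $P$, let $T_P(j)$ be the sum of the $j$ largest values of $\rho$ in $P$. For $q=0,\dots,\lfloor k/\epsilon\rfloor$, mark the smallest $j\ge0$ with $T_P(j)\ge q(\epsilon/k)T_P(|P|)$. Guess the largest marked integer $u_{iP}\le n_{iP}$. There are at most $k/\epsilon+1$ choices. The value $T_P(u_{iP})$ reaches every threshold that $T_P(n_{iP})$ reaches, so
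$$T_P(n_{iP})-T_P(u_{iP})\le(\epsilon/k)\,T_P(|P|).\tag{2}$$

Let $\mathcal N_i$ contain the facilities $f$ that have the color of $f_i^*$, have $\chi(f)=i$, and satisfy $d(a,f)\le r_{ia}$ for all anchors $a$. These sets are disjoint, and $f_i^*\in\mathcal N_i$ for the correct guess. We discard a guess if some $\mathcal N_i$ is empty.

For $\mathcal S\subseteq\bigcup_i\mathcal N_i$, consider the partial assignments of clients to $\mathcal S$ in which each facility of $\mathcal N_i$ receives at most $u_{iP}$ clients from each cell $P$. Let $\Delta(\mathcal S)$ be the largest total saving of such an assignment.

The function $\Delta$ is a sum, over the cells, of maximum weights of bipartite matchings in which each facility of $\mathcal N_i$ has $u_{iP}$ copies. The maximum weight of a bipartite matching is a monotone submodular function of the set of available vertices on one side [Shapley, 1962]. Grouping the copies and summing over the cells preserve this property. Hence $\Delta$ is monotone, submodular and computable in polynomial time.

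We apply Theorem 5 to the partition matroid with parts $\mathcal N_1,\dots,\mathcal N_k$, and extend the result to a basis $\mathcal H=\{f_1,\dots,f_k\}$ with $f_i\in\mathcal N_i$. This set meets the quotas.

**Lemma 8.** *For the correct guess, there is a fair assignment to $\mathcal H$ of cost at most $(1+2/e+12\epsilon)opt$.*

*Proof.* Let $\Psi=\sum_c\psi(c,\phi^*(c))$, so $\Psi\le2\Phi(\mathcal A)$. From each set $\mathcal O_i^*\cap P$, keep the $u_{iP}$ clients with the largest $\rho$. The $j$-th largest value in this set is at most the $j$-th largest value in $P$. So the discarded clients have total $\rho$ at most $T_P(n_{iP})-T_P(u_{iP})$. Summing (2) and using $\psi\le2\rho$ gives $\Delta(\mathcal H^*)\ge\Psi-2\epsilon\Phi(\mathcal A)$. By Theorem 5,
$$\Psi-\Delta(\mathcal H)\le(1/e+\epsilon)\Psi+2\epsilon\Phi(\mathcal A)\le(2/e+4\epsilon)\Phi(\mathcal A).$$

Take a partial assignment attaining $\Delta(\mathcal H)$. Since $u_{iP}\le n_{iP}$ and $\sum_i n_{iP}=|P|$, it extends to an assignment $\phi$ in which $f_i$ receives exactly $n_{iP}$ clients from each cell $P$. The clusters of $\phi$ have the same color counts as those of $\phi^*$. Hence $\phi$ is fair.

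Savings are nonnegative, so
$$\begin{aligned}\mathrm{cost}(\phi)&\le\Phi(\mathcal A)+\sum_{i,P:\,n_{iP}>0}n_{iP}\,r_{i,a(P)}-\Delta(\mathcal H),\\ opt&=\Phi(\mathcal A)+\sum_{i,P}n_{iP}\,d(a(P),f_i^*)-\Psi .\end{aligned}$$
The second sum is at most $\Phi(\mathcal A)+opt\le3\,opt$. By (1), the first sum exceeds it by at most $3\epsilon\,opt+\epsilon\Theta\le5\epsilon\,opt$. Therefore
$$\mathrm{cost}(\phi)\le\big(1+5\epsilon+(2/e+4\epsilon)(1+\epsilon)\big)opt\le(1+2/e+12\epsilon)opt.\qquad\square$$

### 4.2 Solving the Fair Assignment Problem

Lemma 8 only proves that a good assignment exists, because the numbers $n_{iP}$ are unknown. We now compute one. Fix any set $\mathcal H$ of $k$ facilities, and let $opt_{\mathcal H}$ be the minimum cost of a fair assignment to $\mathcal H$. Such an assignment exists because a union of fair clusters is fair.

Renumber $\mathcal H$ as $f_1,\dots,f_k$ in the order in which Prim's spanning tree algorithm visits it. Let $\ell_j=d(f_j,f_{j+1})>0$. We claim that, for $a<b$,
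$$d(f_a,f_b)\le\sum_{a\le j<b}\ell_j\le k^2\,d(f_a,f_b).\tag{3}$$
The first inequality is the triangle inequality. For the second, join two facilities if their distance is at most $d(f_a,f_b)$. Prim's algorithm exhausts a component of this graph before leaving it. Thus $f_a,\dots,f_b$ lie in one component, and each $\ell_j$ in the sum is at most $k\,d(f_a,f_b)$.

The color counts of a fair cluster lie in the convex cone
$$K=\{x\in\mathbb R_{\ge0}^m:\ \beta_h|x|\le x_h\le\alpha_h|x|\text{ for all }h\in[m]\}.$$

**Definition 9** (profile)**.** *A profile is a sequence $X=(X_0,\dots,X_k)$ in $\mathbb R^m$ with $X_0=0$ and $X_k=(|\mathcal C_1|,\dots,|\mathcal C_m|)$. It is fair if $X_j-X_{j-1}\in K$ for all $j\in[k]$. In the profile of an assignment, $X_{jh}$ counts the clients of color $h$ assigned to $f_1,\dots,f_j$. The distance between two profiles is*
$$D(X,X')=\sum_{j=1}^{k-1}\ell_j\,\|X_j-X'_j\|_1 .$$

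An assignment is fair exactly when its profile is fair. Given an integral fair profile, a cheapest assignment with that profile is found by minimum-cost flow. Let $\phi^0$ send each client to a nearest facility of $\mathcal H$, and let $X^0$ be its profile.

**Lemma 10.** *Let $\phi$ be an assignment with profile $X$. Then $D(X,X^0)\le2k^2\,\mathrm{cost}(\phi)$. Moreover, every integral fair profile $X'$ is the profile of an assignment of cost at most $\mathrm{cost}(\phi)+D(X,X')$.*

*Proof.* By (3), moving a client $c$ from $\phi(c)$ to $\phi^0(c)$ changes the profile by a distance of at most $k^2d(\phi(c),\phi^0(c))\le2k^2d(c,\phi(c))$. Summing over the clients gives the first claim.

For the second, list the clients of each color $h$ in the order of their facilities under $\phi$. Cut the list at positions $X'_{1h},\dots,X'_{k-1,h}$, and assign the pieces to $f_1,\dots,f_k$. Exactly $|X_{jh}-X'_{jh}|$ of these clients move across the gap between $f_j$ and $f_{j+1}$. By (3), the cost grows by at most $D(X,X')$. □

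The next lemma is the structural core of the algorithm.

**Lemma 11.** *Let $X^*$ be an integral fair profile, and let $Y$ be a fair profile with $|Y_j|=|X_j^*|$ for all $j$. There is an integral fair profile $X$ such that each $X_{jh}$ lies between $X^*_{jh}$ and $Y_{jh}$, and $\|X_j-Y_j\|_1\le2k^2m$ for all $j$.*

*Proof.* Build a network with nodes $v_{jh}$ and $z_j$ for $j\in[k]$ and $h\in[m]$. A profile $X$ defines a flow as follows.

- For $j<k$, the arc $v_{j+1,h}\to v_{jh}$ carries $X_{jh}$. We call it an arc of level $j$.
- The arc $v_{jh}\to z_j$ carries $X_{jh}-X_{j-1,h}$.

Node $v_{kh}$ supplies $|\mathcal C_h|$, node $z_j$ absorbs $|X_j|-|X_{j-1}|$, and flow is conserved elsewhere. Conversely, every flow with these node balances comes from a profile.

The flows of $Y$ and $X^*$ have the same balances, so their difference is a signed circulation. Decompose it as $\sum_i\mu_i\Gamma_i$ with $\mu_i>0$. Here each $\Gamma_i$ is the signed incidence vector of a simple cycle whose signs agree with those of the difference. The number of cycles is at most the number of arcs, which is less than $2km$.

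Let $X$ be the profile whose flow is that of $X^*$ plus $\sum_i\lfloor\mu_i\rfloor\Gamma_i$. It is integral and has the same cluster sizes $s_j=|X_j^*|-|X_{j-1}^*|$. On every arc, its value lies between those of $X^*$ and $Y$. On the arc $v_{jh}\to z_j$, both of these values are in $[\beta_hs_j,\alpha_hs_j]$. Hence $X$ is fair.

Deleting $z_1,\dots,z_k$ leaves one path per color. A simple cycle visits each $z_j$ at most once, so it contains at most $k$ subpaths of these paths. It therefore uses at most $k$ arcs of any given level. The difference $Y-X$ is a combination of at most $2km$ cycles with coefficients in $[0,1)$. Thus $\|X_j-Y_j\|_1\le2k^2m$. □

**Lemma 12.** *Given a rational profile $Z$, one can compute in time $k^{O(m)}n^{O(1)}$ an integral fair profile $X$ with $D(X,Z)\le5D(X^*,Z)$ for every integral fair profile $X^*$.*

*Proof.* By linear programming, compute a fair, possibly fractional, profile $\tilde X$ that minimizes $D(\tilde X,Z)$. Let $\gamma:[0,|\mathcal C|]\to\mathbb R^m$ be the polygonal curve through $\tilde X_0,\dots,\tilde X_k$, parameterized so that $|\gamma(s)|=s$. For $s\le s'$, the vector $\gamma(s')-\gamma(s)$ is a nonnegative combination of the increments of $\tilde X$. So it lies in $K$ and has $\ell_1$-norm $s'-s$.

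Let $\mathcal V$ be the set of integer vectors within $\ell_1$-distance $2k^2m$ of $\gamma(s)$ for some integer $s$. By (F2), $|\mathcal V|\le k^{O(m)}n$. Among the fair profiles with all vectors in $\mathcal V$, we output one closest to $Z$. This is a shortest path problem in a layered graph. Vector $x$ in layer $j$ costs $\ell_j\|x-Z_j\|_1$, and $x'$ may follow $x$ if $x'-x\in K$.

It remains to exhibit a good path. Fix $X^*$ and put $Y_j=\gamma(|X_j^*|)$. Then $Y$ is a fair profile with $|Y_j|=|X_j^*|$, and
$$\|Y_j-\tilde X_j\|_1=\big|\,|X_j^*|-|\tilde X_j|\,\big|\le\|X_j^*-\tilde X_j\|_1 .$$
Lemma 11 gives an integral fair profile $X$ with all vectors in $\mathcal V$. Its coordinates lie between those of $X^*$ and $Y$, so
$$D(X,\tilde X)\le D(X^*,\tilde X)+D(Y,\tilde X)\le2D(X^*,\tilde X).$$
By the choice of $\tilde X$, we have $D(\tilde X,Z)\le D(X^*,Z)$, and hence $D(X^*,\tilde X)\le2D(X^*,Z)$. Thus $D(X,Z)\le D(X,\tilde X)+D(\tilde X,Z)\le5D(X^*,Z)$. □

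**Lemma 13.** *A fair assignment to $\mathcal H$ of cost at most $(1+10k^2)opt_{\mathcal H}$ can be computed in time $k^{O(m)}n^{O(1)}$. One of cost at most $(1+12\epsilon)opt_{\mathcal H}$ can be computed in time $(k/\epsilon)^{O(km)}n^{O(1)}$.*

*Proof.* Let $X^*$ be the profile of an optimal fair assignment to $\mathcal H$. By Lemma 10, $D(X^*,X^0)\le2k^2opt_{\mathcal H}$.

For the first claim, apply Lemma 12 with $Z=X^0$. By Lemma 10, the resulting profile has an assignment of cost at most $\mathrm{cost}(\phi^0)+10k^2opt_{\mathcal H}$. Also $\mathrm{cost}(\phi^0)\le opt_{\mathcal H}$.

For the second claim, guess $\Theta'\in[opt_{\mathcal H},2\,opt_{\mathcal H}]$ by (F1). A *grid profile* has the form
$$Z_{jh}=X^0_{jh}+\frac{\epsilon\Theta'}{km\ell_j}\,y_{jh}\qquad(j\in[k-1],\ h\in[m]),$$
where $y$ is integral and $\|y\|_1\le2k^3m/\epsilon$. By (F2), there are $(k/\epsilon)^{O(km)}$ grid profiles.

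Round each coordinate of $X^*-X^0$ toward zero to a multiple of its grid step. The bound on $D(X^*,X^0)$ shows that this gives a grid profile $Z$, and $D(Z,X^*)\le\epsilon\Theta'$. (If $\Theta'=0$, take $Z=X^0=X^*$.) For this $Z$, Lemma 12 returns $X$ with $D(X,X^*)\le6\epsilon\Theta'\le12\epsilon\,opt_{\mathcal H}$. Lemma 10 completes the proof. □

### 4.3 The Analysis of Running Time

*Proof of Theorem 2.* By Lemmas 8 and 13, Algorithm 1 returns a fair solution of cost $(1+2/e+O(\epsilon))opt$, and we rescale $\epsilon$. The numbers of guesses are as follows.

- There are $k^{O(k)}n^{O(1)}$ choices for $\Theta$ and the labels.
- There are $(O(\epsilon^{-1}\log(n/\epsilon)))^{k|\mathcal A|}$ choices for the radii. This is at most $f(k,\epsilon)\,n$, because $(\ln n)^p\le p!\,n$ for every $p$.
- There are at most $(k/\epsilon+1)^{k|\mathcal A|m}$ choices for the capacities.

Each guess takes time $f(\epsilon)(k/\epsilon)^{O(km)}n^{O(1)}$. Since $|\mathcal A|=O(k\log(1/\epsilon))$, the total is $g(k,\epsilon)^mn^{O(1)}$.

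For the second algorithm, compute a set $\mathcal H$ that meets the quotas and has $\Phi(\mathcal H)=O(opt)$, using matroid median [Krishnaswamy *et al.*, 2018]. As in [Bera *et al.*, 2019], send each optimal cluster to the facility of $\mathcal H$ nearest to its center. This assignment is fair, and a client $c\in\mathcal O_i^*$ pays at most $2d(c,f_i^*)+d(c,\mathcal H)$. Hence $opt_{\mathcal H}=O(opt)$, and the first claim of Lemma 13 applies. □

*Proof of Theorem 1(1).* If $\mu(n)=o(\log n)$, then $g(k,\epsilon)^{\mu(n)}\le n$ for all $n\ge n_0(k,\epsilon)$. For smaller $n$, we have $g(k,\epsilon)^m\le g(k,\epsilon)^{n_0}$. So the running time is $f(k,\epsilon)n^{O(1)}$. The function $f$ is computable whenever the convergence of $\mu(n)/\log n$ to zero is effective. □

## 5 Hardness with Logarithmically Many Colors

Fix $\lambda\in[0,1/2)$ and $\delta\in(0,1)$. Hidden constants in this section may depend on both.

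### 5.1 From Equations to a Table of Bits

A *system* has $v$ Boolean variables and $M$ equations $\sum_{x\in\mathcal E}x=b$ over the integers, with $\mathcal E\ne\emptyset$ and $0\le b\le|\mathcal E|$. It has *width* $w$ if each equation has at most $w$ variables and each variable occurs in at most $w$ equations.

**Lemma 14.** *Under ETH, there are constants $w_0$ and $c_0>0$ such that satisfiability of systems of width $w_0$ cannot be decided in time $O(2^{c_0v})$. For every fixed $z\ge2$, such a system can be converted in polynomial time into an equivalent system on the same variables, with width $O(z)$ and $O(v/\log z+z)$ equations.*

*Proof.* By the sparsification lemma [Impagliazzo *et al.*, 2001], ETH gives an exponential lower bound for 3-SAT with a bounded number of occurrences per variable. Introduce a variable for each literal, with equations $x+\bar x=1$. For each clause, require that its literals and two new variables sum to $3$. This proves the first claim.

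For the second, greedily partition the equations into $w_0^2$ classes of variable-disjoint equations. Split each class into groups of size $z$, with at most one smaller group. This gives $O(v/z+1)$ groups. Replace each group by the $O(z/\log z)$ sums of its equations specified by the matrix of Theorem 6 with $a=w_0$. Both sides of each original equation lie in $\{0,\dots,w_0\}$, so injectivity gives equivalence. The sums have $0/1$ coefficients because the equations of a group are disjoint. Since $z$ is fixed, the matrix can be found by exhaustive search. □

Consider a system of width $w$ and a positive integer $\kappa$. Put
$$p=w^2\kappa,\qquad k=2p,\qquad r=2w^2\lceil v/\kappa\rceil .$$
We place the variables in a grid with $p$ rows and $r$ columns.

Call two variables *related* if they are equal or share an equation. Each variable is related to at most $w^2$ variables. Greedily partition the variables into $w^2$ classes that contain no two distinct related variables. Split each class into $\kappa$ rows of at most $\lceil v/\kappa\rceil$ variables.

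Say that two distinct variables *conflict* if one of them lies in the row of a variable related to the other. Each variable has fewer than $r$ conflicts. So we can greedily assign columns in $[r]$ such that conflicting variables get different columns. Then each position holds at most one variable, and the following property holds.

**(P)** Let $T$ be the set of columns of the variables of an equation $\mathcal E$, and let $x\in\mathcal E$. Then $x$ is the only variable in its row whose column is in $T$.

Indeed, suppose that $x'$ lies in the row of $x$ and in the column of some $y\in\mathcal E$. Then $x'=y$, since otherwise they would conflict. Thus $x$ and $y$ are related and share a row, so $y=x$.

A *table* is a matrix $\sigma\in\{0,1\}^{k\times r}$, whose first $p$ rows correspond to the grid. For $T\subseteq[r]$, define $\sigma(T)\in\{0,1\}^k$ by $\sigma_j(T)=\sum_{\tau\in T}\sigma_{j\tau}\bmod2$. A *test* $(T,J,b)$, with $J\subseteq[p]$, requires $\sum_{j\in J}\sigma_j(T)=b$. We create $M+r$ tests.

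- For each column $\tau$, take $T=\{\tau\}$ and $b=0$, and let $J$ be the rows with no variable in that column.
- For each equation, let $T$ and $J$ be the columns and rows of its variables, and let $b$ be its right-hand side.

By (P), a table passes all tests exactly when the empty grid positions hold $0$ and the other grid positions satisfy the system.

A *comparison* $(T,o,q)$, with $o\in\{0,1\}^k$, requires $\mathrm{dist}(\sigma(T),o)\le q$, where $\mathrm{dist}$ is the Hamming distance. Let $o^1$ consist of $p$ zeros followed by $p$ ones. For a test $(T,J,b)$, let $o^2$ be $o^1$ with the coordinates in $J$ set to one, and put $q_2=p+|J|-2b$. We replace the test by the four comparisons
$$(T,o^1,p),\qquad(T,\mathbf 1-o^1,p),\qquad(T,o^2,q_2),\qquad(T,\mathbf 1-o^2,k-q_2).$$
In each comparison, $1\le|T|\le w$, and $(|o|+q)/2$ is an integer in $[0,k]$.

**Lemma 15.** *If some table satisfies all comparisons, then the system is satisfiable. If the system is satisfiable, then some table with $\sigma_{p+j,\tau}=\sigma_{j\tau}$ for all $j\in[p]$ and $\tau\in[r]$ satisfies all comparisons with equality.*

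*Proof.* The distances to $o$ and to $\mathbf 1-o$ sum to $k$. So the four comparisons hold exactly when the distances to $o^1$ and $o^2$ equal $p$ and $q_2$. Moreover,
$$\mathrm{dist}(\sigma(T),o^2)=\mathrm{dist}(\sigma(T),o^1)+|J|-2\sum_{j\in J}\sigma_j(T).$$
Hence the comparisons imply the test.

Conversely, write a satisfying assignment into the grid, fill the empty positions with zeros, and repeat the $p$ rows. All tests hold, and $\mathrm{dist}(\sigma(T),o^1)=p$ for every $T$. The identity above gives the remaining equalities. □

### 5.2 Encoding the Table in the Cluster Sizes

Fix a rational $\eta$ with $0<\eta\le(1/2-\lambda)/8$. Let $N=\lceil1/\eta\rceil$, and let $Q$ be the product of the odd integers in $[N]$. Put
$$U=N^2Qw,\qquad B=2NU .$$
Both numbers are $O(w)$, and $B$ is even. Also, $2U/B\le\eta$ and $Qw/B\le\eta$.

**Lemma 16.** *If $\|u\theta\|\le1/2-\eta$ for all $u\in[U]$, then $\|Q\theta\|\le\eta/w$.*

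*Proof.* By Dirichlet's approximation theorem, some $q\in[N]$ has $y:=\|q\theta\|<\eta$. Take the smallest such $q$. If $q$ were even, then $\|(q/2)\theta\|$ would be $y/2$ or $1/2-y/2$. The first value contradicts minimality, and the second contradicts the hypothesis. So $q$ is odd and divides $Q$.

Let $I=NQw$, and suppose that $Iy>1/2$. The largest integer $i$ with $iy\le1/2$ satisfies $1\le i<I$ and $\|iq\theta\|=iy>1/2-\eta$. This is impossible because $iq\le U$. Hence $\|Q\theta\|\le Qy\le Q/(2I)\le\eta/w$. □

The instance has $m=Ur+4(M+r)+1$ client colors. Put $E=2m$, and let $L$ be any integer with
$$L\ge L_0:=\big\lceil\delta^{-1}\log(12k^4EB^{r+k+1})\big\rceil .$$
For $j\in[k]$ and $\tau\in[r]$, define
$$W=2^LEB^r,\qquad S=WB^{k+1},\qquad n_j=S+WB^j,\qquad\theta_\tau=\frac1{EB^\tau}.$$

The facilities are the points $1,\dots,k$ of the real line. They have one color, and all of them are opened. Location $j$ holds $n_j$ clients. The client colors are of three kinds.

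- There is a *digit color* $h=(\tau,u)$ for each $\tau\in[r]$ and $u\in[U]$. We set $\pi_h=u\theta_\tau$, $\beta_h=\pi_h-2\eta/S$ and $\alpha_h=\pi_h+2\eta/S$.
- There is a *comparison color* $h=(T,o,q)$ for each comparison. We set
$$\pi_h=\frac Q2\sum_{\tau\in T}\theta_\tau+\sum_{i=1}^k\frac{o_i}{2WB^i},\qquad\beta_h=\pi_h-\frac{2\eta}S,\qquad\alpha_h=1 .$$
- There is one *filler color*, with $\beta_h=0$ and $\alpha_h=1$.

For each non-filler color $h$, location $j$ holds $y_{jh}=\lfloor\pi_hn_j\rfloor$ clients of that color. Each comparison color has $(|o|+q)/2$ further clients, all at location $1$. The remaining clients have the filler color.

We have $1/W\le\pi_h\le1/E$. Thus $\beta_h>0$ for every non-filler color, and $\sum_h\pi_h\le1/2$. Since $km\le S/2$, the filler counts are nonnegative.

We next evaluate $\pi_hs_j$ for a cluster size $s_j=n_j+e_j$ with $|e_j|\le W$. Such a size lies in $[S,2S]$. So the slack $2\eta s_j/S$ in the bounds lies in $[2\eta,4\eta]$. Each $\theta_\tau n_j$ is an even integer. For a digit color, this gives
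$$\pi_hs_j=y_{jh}+u\theta_\tau e_j .\tag{4}$$

For a comparison color, let $\omega=\sum_io_i/(2WB^i)$. Since $B$ is even, $\omega n_j$ equals an integer plus $o_j/2$ plus $\sum_{i>j}o_iB^{j-i}/2$. The last term lies in $[0,1/B]$. Also $|\omega e_j|\le1/B$. Hence
$$\Big|\pi_hs_j-y_{jh}-\frac12\Big(o_j+\sum_{\tau\in T}Q\theta_\tau e_j\Big)\Big|\le\frac2B\le\eta .\tag{5}$$

Summing (4) and (5) over $j$ with $e_j=0$ shows that $\mathcal C$ as a whole satisfies all proportion bounds. So the instance always has a fair solution.

**Lemma 17.** *If the system is satisfiable, then $opt\le4k^3EB^r$.*

*Proof.* Take the table from Lemma 15. For $j\in[p]$, set
$$e_j=E\sum_{\tau=1}^r\sigma_{j\tau}B^\tau,\qquad a_{j\tau}=\sum_{\tau'\ge\tau}\sigma_{j\tau'}B^{\tau'-\tau}.$$
Set $e_{p+j}=-e_j$ and $a_{p+j,\tau}=-a_{j\tau}$. Then $\sum_je_j=0$ and $\sum_ja_{j\tau}=0$. For all $j\in[k]$,
$$|e_j|\le2EB^r\le W,\qquad a_{j\tau}\equiv\sigma_{j\tau}\pmod2,\qquad|\theta_\tau e_j-a_{j\tau}|\le2/B .$$
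Give cluster $j$ the size $s_j=n_j+e_j$ and the following color counts $x_{jh}$.

For a digit color, let $x_{jh}=y_{jh}+ua_{j\tau}$. These counts sum to $|\mathcal C_h|$. By (4), they are within $2U/B\le\eta$ of $\pi_hs_j$, so both bounds hold.

For a comparison color, let $A_j=Q\sum_{\tau\in T}a_{j\tau}$ and $x_{jh}=y_{jh}+\lceil(o_j+A_j)/2\rceil$. By (5) and $Qw/B\le\eta$, we have $\pi_hs_j-2\eta\le x_{jh}\le\pi_hs_j+1$. So the lower bound holds. Since $Q$ is odd, $A_j\equiv\sigma_j(T)\pmod 2$. Together with $\sum_jA_j=0$, this gives
$$\sum_j\Big\lceil\frac{o_j+A_j}2\Big\rceil=\frac{|o|+\mathrm{dist}(\sigma(T),o)}2 .\tag{6}$$
The right-hand side equals $(|o|+q)/2$, so these counts also sum to $|\mathcal C_h|$.

The non-filler counts of cluster $j$ total at most $s_j/2+m\le s_j$. We complete each cluster with filler clients. This uses all clients because $\sum_je_j=0$.

Each non-filler count differs from the number of clients of that color at location $j$ by at most $\pi_h|e_j|+k+2$. Including the filler color, the differences at location $j$ total at most $2|e_j|+2m(k+2)\le4kEB^r$. So the counts can be realized by moving at most $4k^2EB^r$ clients, each over a distance less than $k$. □

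**Lemma 18.** *If some solution with violation $\lambda$ has cost at most $W$, then the system is satisfiable.*

*Proof.* At most $W$ clients leave their location. So the cluster sizes are $s_j=n_j+e_j$ with $|e_j|\le W$. Let $x_{jh}$ be the color counts. For a digit color $h=(\tau,u)$, the bounds and (4) give
$$|x_{jh}-y_{jh}-u\theta_\tau e_j|\le\lambda+4\eta\le1/2-4\eta .$$
This holds for all $u\in[U]$. By Lemma 16 with $\theta=\theta_\tau e_j$, the number $Q\theta_\tau e_j$ is within $\eta/w$ of an integer $a'_{j\tau}$.

For the color $h=(\tau,Q)$, the integer $x_{jh}-y_{jh}$ is at distance less than one from $a'_{j\tau}$. So the two are equal. Since $\sum_jx_{jh}=\sum_jy_{jh}$, we get $\sum_ja'_{j\tau}=0$.

Define a table by $\sigma_{j\tau}=a'_{j\tau}\bmod2$. Consider a comparison color $h=(T,o,q)$, and let $A_j=\sum_{\tau\in T}a'_{j\tau}$. Then $A_j\equiv\sigma_j(T)\pmod2$ and $\sum_jA_j=0$, so (6) holds. The lower bound for $h$ and (5) give
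$$x_{jh}-y_{jh}\ge\frac{o_j+A_j}2-\frac\eta2-\eta-4\eta-\lambda>\frac{o_j+A_j}2-\frac12 .$$
The left-hand side is an integer, so it is at least $\lceil(o_j+A_j)/2\rceil$. Its sum over $j$ is $(|o|+q)/2$. By (6), $\mathrm{dist}(\sigma(T),o)\le q$. Thus all comparisons hold, and Lemma 15 applies. □

### 5.3 The Analysis of the Reduction

*Proof of Theorem 3.* We have $2^L\le n\le3kS=2^L\cdot3kEB^{r+k+1}$. By the choice of $L_0$, it follows that $n\le2^{2L}$ and $n^{1-\delta}\le2^L/(4k^3)$. Therefore
$$n^{1-\delta}\cdot4k^3EB^r\le W .$$
By Lemmas 17 and 18, an $n^{1-\delta}$-approximation with violation $\lambda$ returns cost at most $W$ exactly when the system is satisfiable. The instance is built in time $2^{O(L)}v^{O(1)}$, and
$$m=O(M+wr),\qquad L_0=O\big((r+k)\log(2w)+\log m\big).$$
In both settings below, $k$ is a large constant and $v$ is sufficiently large in terms of $k$. The hidden constants do not depend on $k$.

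For the first statement, apply the conversion of Lemma 14, take $w=\Theta(z)$, and choose $\kappa=w^4$. Then $k=2w^6$ and $r=O(v/w^2)$. Hence $L_0=O(v/\log k)$, and $m\le c_1v/\log k$ for a constant $c_1$.

Take $L=\max\{L_0,\lceil m/c\rceil\}$, so that $m\le c\log n$. For $\xi\le c_0/(2c_1)$, the reduction followed by the assumed algorithm takes time
$$f(k)\,2^{c_0v/2}\,2^{O(v/\log k)} .$$
Here the last hidden constant may also depend on $c$ and on the algorithm. For sufficiently large $z$, this is $O(2^{c_0v})$, contrary to Lemma 14.

For the second statement, use the system of width $w_0$ directly and take $L=L_0$. Then $k=\Theta(\kappa)$ and $L=O(v/k)$. The total time is $f(k)\,2^{O(\xi v+v/k)}$. For sufficiently small $\xi$ and sufficiently large $\kappa$, this again contradicts Lemma 14. □

Theorem 1(2) is a special case of the first statement.

## 6 Conclusions

With parameter $k$ alone and no violation, the approximability of DF-$k$-MED has a sharp threshold at $\log n$ client colors. Below it, the two fairness constraints cost nothing in the approximation ratio. From the threshold on, no ratio $n^{1-\delta}$ is achievable under ETH.

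Our results do not settle two questions about FPT$(k)$-time with arbitrarily many colors. The first is which violations between $1/2$ and $1$ permit a constant ratio. The second is the optimal ratio with violation one.
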